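# Lower Bounds Linear in the Horizon for Approximating Process Empowerment

Claude

*Autonomous unpublished manuscript*

## Abstract

Markovian Alternating Blahut-Arimoto lowers the cost of one process empowerment iteration from exponential to linear in the horizon $T$. With early stopping and warm starts, about one iteration per state is often enough in practice. We show that in the worst case no method is polynomially cheaper than this, assuming the randomised Strong Exponential Time Hypothesis. Our environments have $n$ states and two sticky actions, so an iteration costs $O(Tn)$, and $T$ may be any fixed power of $n$. Telling nearly minimal from nearly maximal empowerment at one state needs time $(Tn)^{1-o(1)}$, and we give a nearly matching algorithm. Computing the empowerment of every state to 0.01 bits needs time $(Tn^2)^{1-o(1)}$, although near-$Tn$ time suffices without stickiness. We also prove a bound that needs no hypothesis. There is one finite three-action environment whose empowerment no deterministic multitape Turing machine can approximate to STARC distance 0.99 in $O(T/\log^3T)$ steps.

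## 1 Introduction

Agents that learn without an external goal need a signal telling them which states are worth visiting. Empowerment supplies one by measuring how much an agent can affect its later state (Klyubin et al., 2005). Its closed-loop form, process empowerment, lets the agent react to noise along the way (Tiomkin et al., 2025).

Computing this signal used to require enumerating trajectories. Anonymous (2026) showed that under Markovian dynamics an iteration of Alternating Blahut-Arimoto (ABA) needs only a forward and a backward pass over the horizon. That paper then stops the iteration early and warm-starts each state from a predecessor. On Minigrid with sticky actions, between 1.0 and 6.4 iterations per state give a reward within STARC distance 0.025 of the exact one.

There are reasons to hope for more. In deterministic environments, repeated squaring makes the cost logarithmic in the horizon, and sketching serves all states with a few shared passes. Either saving, if it survived noise, would take the cost far below one iteration per state.

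In this work we show that neither survives in the worst case. Firstly, under the randomised Strong Exponential Time Hypothesis (SETH), even a very rough estimate at one state costs essentially a full iteration. Secondly, under the same hypothesis, accuracy 0.01 bits at all states costs essentially a full iteration for each of them. Both results use only the sticky-action noise of those experiments. Finally, we construct a single environment, with more general noise, where meeting the STARC criterion takes nearly linear time in the horizon on deterministic Turing machines, with no hypothesis.

## 2 Background and related work

### 2.1 Background

Logarithms are in base 2, and $h_2$ is the binary entropy. An environment has finitely many states and actions and a time-independent transition function $P$. We write $\mathcal E_T(s_0)$ for the process empowerment at horizon $T+1$, the maximum of $I[S_{T+1};A_0^T,S_1^T\mid s_0]$ over probing policies. The function $\mathcal E_T$ is the *landscape*. Policies may use the history and private randomness.

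For Markovian dynamics this mutual information equals $I[S_{T+1};S_T,A_T\mid s_0]$ (Anonymous, 2026, proof of Proposition 1). Thus, if $\nu$ is the law of $S_{T+1}$ and $q$ is any positive distribution, a policy achieves

$$
H(\nu)-\mathbb E\,H\big(P(\cdot\mid S_T,A_T)\big)
=\mathbb E\,D_{\rm KL}\big(P(\cdot\mid S_T,A_T)\,\|\,q\big)-D_{\rm KL}(\nu\,\|\,q). \tag{1}
$$

We also use a standard consequence of Fano's inequality. Two laws on $n$ points at total variation distance at most $\tau\le1/2$ have entropies within $\tau\log n+h_2(\tau)$ of each other.

**Sticky environments.** Start from a deterministic transition table with two actions. At each step the chosen action is executed with probability $3/4$, and otherwise the previously executed action is repeated (Machado et al., 2018). The state includes the previously executed action. Each state-action pair has at most two successors, so one Markovian ABA iteration on $n$ states costs $O(Tn)$.

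**STARC distance.** A landscape $\mathcal E$ defines the reward $\mathcal R(s,a,s')=\mathcal E(s')$. To *standardise* it, take the advantage function of the uniform policy and divide by its norm, leaving zero unchanged. The STARC distance is the norm of the difference between two standardised landscapes. This is the VAL version of Skalse et al. (2024). We allow any fixed rational discount in $(0,1)$ and any $L_p$ norm.

**Hypothesis.** Max-$k$-SAT asks whether some assignment of $N$ variables satisfies a target number of given distinct clauses, each with at most $k$ literals. Our conditional results assume:

> **(H)** For every $\delta>0$ there is a $k$ such that no bounded-error randomised algorithm solves Max-$k$-SAT in time $O(2^{(1-\delta)N})$.

Randomised SETH (after Impagliazzo & Paturi, 2001) asserts this for $k$-SAT, so it implies (H).

### 2.2 Related Work

In a deterministic environment, empowerment is the logarithm of the number of states reachable in exactly $T+1$ steps. Repeated squaring gives the landscape in $O(n^3\log T)$ operations. The sketches of Cohen (1997) give it to 0.01 bits in $O(Tn\log n)$ operations. Exact reachability counts at all vertices need $n^{2-o(1)}$ time under SETH (Borassi, 2016).

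The closest result on the horizon is by Balaji et al. (2019). They show that finding an exactly optimal action in a Markov decision process with a binary-encoded horizon is EXPTIME-complete. Their value gaps can be exponentially small in $T$, so the result does not cover constant error. Section 3.4 follows their idea that value iteration can simulate a machine. It adds an exact transfer to empowerment and a nearly tight bound in one fixed environment, using the stack encoding of Siegelmann & Sontag (1995). We know of no published lower bound on approximating empowerment that grows with the product of horizon and size.

Our conditional bounds draw on several known ideas. Stockmeyer & Meyer (1973) store assignments in the residues of a length. Williams (2005) splits the variables of a formula to obtain polynomial lower bounds. Condon (1989) relates small-space proof systems to stochastic control, and Abboud et al. (2017) use proof systems to create approximation gaps under SETH. Our verifier must read an assignment much longer than its memory, has one chance to test the elapsed time, and uses coins that the agent can bias.

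## 3 Limits of empowerment approximation

This section first turns a sticky environment into a verifier for Max-$k$-SAT. The verifier is then used to limit what early stopping and warm starts can save. The last subsection treats the STARC criterion by a separate construction.

### 3.1 Sticky actions as a verifier

A *gate graph* is a directed graph on which an agent walks using a history-dependent strategy. It has two kinds of node.

- At a *free* node, the agent chooses any distribution over the outgoing edges.
- A *capped* node has a 0-edge and a 1-edge, and the agent chooses any probability in $[0,\theta]$ for the 1-edge. The cap $\theta$ is $1-4^{-w}$ or $(3/4)^w$, where the integer $w\ge1$ is the node's *width*.

A *coin* is a node with cap $3/4$. The *size* of the graph is its number of edges. Let $\mathcal H_h(v)$ be the largest possible entropy of the node reached from $v$ after $h$ moves.

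**Proposition 1** (Sticky simulation). *Let a gate graph have size $g\le2^K$ and widths at most $K$, and let $1\le h\le2^K$. In time $g\cdot\mathrm{poly}(K)$ one can build a sticky environment with $O(gK^2)$ states, including a state $s_v$ for each node $v$, such that for $T+1=(K^2+2)h$,*

$$
\mathcal H_h(v)+1-o(1)\le\mathcal E_T(s_v)\le\mathcal H_h(v)+1\qquad(K\to\infty).
$$

*Proof.* Call a step a *switch* if its executed action differs from the previous one. Given any history, the agent can give a switch exactly the probabilities in $[0,3/4]$. The deterministic table stores the last executed action, so it can detect switches.

Each move takes $K^2+2$ steps. At a node with cap $1-4^{-w}$, the 1-edge is taken if some of the first $w$ steps is a switch. For cap $(3/4)^w$, all of them must be switches. A free node becomes a binary tree of depth at most $K$, where each branching tests whether a window of $K$ steps contains a switch. The remaining steps, at least two, are idle. This uses $O(K^2)$ states per edge.

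After $h$ moves, the state is determined by the current node and the last executed action. Under any policy the sequence of nodes obeys the caps. Hence $H(S_{T+1})\le\mathcal H_h(v)+1$, which gives the upper bound.

Conversely, a policy can imitate any strategy exactly at capped nodes, and with error at most $4^{-K}$ at each branching of a tree. The total error is at most $hK4^{-K}\le K2^{-K}$, which costs $o(1)$ entropy. In the last two steps, let the policy switch with probability $1/2$ and then repeat the executed action. This adds an independent fair bit and makes the final transition noiseless. Equation (1) gives the lower bound. □

Now fix $k$ and a small constant $\gamma>0$. Split the variables of a Max-$k$-SAT instance into groups $x,y,z$ of sizes $N_x,N_y,N_z$, with $N_y\ge1$. Call an assignment $x$ *good* if some $y,z$ complete it to one that meets the target. Constants in $O(\gamma N)$ are absolute, and $N$ is large in terms of $k$ and $\gamma$.

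The verifier stores $z$ in its node. The agent stores $y$ in the length of time it waits, and the noise forces random audits of its claims about $x$ and $y$. The graph has *exit* nodes, whose outgoing edges are added later and never lead back except to an absorbing *trap*.

**Proposition 2** (Verifier). *In time $2^{N_z+O(\gamma N)}$ one can construct a gate graph of size $2^{N_z+O(\gamma N)}$ and widths $O(N)$, together with a time $h_0\le2^{N_y+O(\gamma N)}$. It has an entrance and exits $e(r,b)$ for $r\in\{0,1\}^\rho$ and $b\in\{0,1\}^m$, where $\rho=o(N)$ and $m=\lceil\gamma N\rceil$. There are strings $b_x(r)\in\{0,1\}^m$, computable in polynomial time, such that walks from the entrance satisfy the following.*

*(a) If $x$ is good, then under some strategy the node at time $h_0$ is within total variation distance $2N^{-2}$ of $e(r,b_x(r))$ with $r$ uniform.*

*(b) If $x$ is not good, then under every strategy the node at time $h_0$ has the form $e(r,b_x(r))$ with probability $o(1)$.*

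*(c) Some set of $2^{O(\gamma N)}$ nodes contains the exits and the trap, can be left only from an exit, and is entered by time $h_0$ with probability at least $1-e^{-N}$ under every strategy.*

*Proof.* We define a code, describe the three stages of the walk, and then check the claims.

**Code.** Cut $x$ and $y$ separately into blocks of $\ell=\lceil\gamma N/k\rceil$ bits, padding the last blocks with unused bits. The number of blocks is bounded by a constant. Read block values as integers in $[0,2^\ell)$.

Put $d=\lceil\sqrt N\rceil$ and give each block its own $\lceil\ell/(2\log N)\rceil+2d$ primes from $[N^2,2N^2]$. Two different block values are congruent modulo fewer than $\ell/(2\log N)$ of these primes. Their lists of residues therefore differ in more than $2d$ places. The product $W$ of all primes of $y$-blocks is at most $2^{N_y+\ell+o(N)}$.

A *slot* is a triple $(J,j,p)$, where $J$ is a set of at most $k$ blocks, $j\in J$, and $p$ is a prime of block $j$. There are $\Lambda=\Theta(N/\log N)$ slots. Choose a constant integer $\kappa$ with

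$$
2^{1-\kappa}\Lambda\lceil\log(2N^2)\rceil\le m,
$$

and put $\rho=\kappa\Lambda$. Assign each clause to the set $J$ of blocks that contain its variables outside $z$.

**Stage 1: waiting.** At the entrance the agent chooses $z$. It may then repeat a two-move loop as often as it likes. The second move of the loop is made from a node with cap $1-\zeta$, whose 0-edge leads to the trap. Here $\zeta$ is the power of $1/4$ with $1/4<\zeta N^2W\le1$. Let $t$ be the number of completed loops.

**Stage 2: auditing.** There is one round for each set $J$ of at most $k$ blocks, in a fixed order.

1. At a free node, the agent announces a value $u_j$ for each $j\in J$.
2. A counter increases by the number of clauses assigned to $J$ that these values and $z$ satisfy.
3. For each slot $(J,j,p)$, the walk passes $\kappa$ coins. If all show 0, the slot is *audited* and $u_j\bmod p$ is recorded.
4. The announced values are forgotten.

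The walk goes to the trap if more than $2^{1-\kappa}\Lambda$ slots are audited, or if the final count misses the target. A node remembers $z$, its place in the schedule, the current announcements, the counter, the coin results and the record. By the choice of $\kappa$, everything except $z$ fits in $O(\gamma N)$ bits. Out-degrees in this stage are $2^{O(\gamma N)}$.

**Stage 3: reading the clock.** Let $r$ be the string of all coin results. Let $b$ be the recorded residues of $x$-blocks, in order and padded with zeros. Define $b_x(r)$ as the string that truthful announcements of $x$ would produce with coins $r$, or zero if $r$ causes too many audits.

If two recorded residues of a $y$-block conflict, the walk goes to the trap. Otherwise the Chinese remainder theorem combines all recorded $y$-residues into one residue $c$ modulo an odd number $M\le2^m$, possibly $M=1$.

The walk now enters a directed cycle of $M$ free nodes, indexed only by $(r,b,M)$. It arrives at time $t_0+2t$ for a fixed $t_0=\mathrm{poly}(N)$. Put $h_0=t_0+8N^3W$, and let the walk enter at position $t_0+2c-h_0+1 \pmod M$. Position 0 has an additional edge to $e(r,b)$. A walk still on the cycle at time $h_0-1$ is at position $2(c-t)$. Since $M$ is odd,

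$$
\text{it can reach the exit at time }h_0\iff t\equiv c\pmod M. \tag{2}
$$

The bounds on size, widths, $h_0$ and construction time follow from this description.

**Claim (a).** Let $(x,y,z)$ meet the target. Choose $t<W$ congruent to each block of $y$ modulo all primes of that block. The agent loops $t$ times, announces truthfully and makes every coin fair. It is trapped while waiting with probability at most $\zeta W\le N^{-2}$. The number of audits is binomial with mean $2^{-\kappa}\Lambda$, so it exceeds its limit with probability $e^{-\Omega(\Lambda)}$. In all other cases, (2) lets the agent reach $e(r,b_x(r))$ at time $h_0$.

**Claim (b).** Condition on the history through Stage 1, which fixes $z$ and $t$. Give each block a *reference list*: the residues of its value in $x$ for an $x$-block, and the residues of $t$ for a $y$-block. At most one block value has residues within Hamming distance $d$ of this list. Call it $\hat u_j$, taking $\hat u_j=0$ if there is none. On $x$-blocks, $\hat u_j$ agrees with $x$.

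Since $x$ is not good, always announcing $\hat u_j$ misses the target. So a walk that avoids the trap makes a first announcement $u_j\ne\hat u_j$. This value disagrees with the reference list in more than $d$ slots of the current round. Each of them is audited with probability at least $4^{-\kappa}$ given the past, whatever the agent does.

Hence, except with probability $(1-4^{-\kappa})^d=o(1)$, the walk is trapped or records a residue that disagrees with a reference list. For an $x$-block this gives $b\ne b_x(r)$. For a $y$-block, (2) rules out reaching an exit at time $h_0$.

**Claim (c).** Take the cycles, the exits and the trap. A walk that has not entered this set by time $h_0$ must complete more than $4N^3W$ loops. This has probability at most $(1-\zeta)^{4N^3W}\le e^{-N}$. □

### 3.2 The limit of early stop

Early stopping trades accuracy for time. The next theorem shows that even a drastic loss of accuracy cannot take the cost polynomially below one iteration. Recall that empowerment always lies in $[0,\log n]$.

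**Theorem 3** (One state). *Assume (H), and fix $\alpha,\delta>0$ and $0<\varepsilon<1/2$. Consider inputs consisting of $n$, a sticky environment with at most $n$ states, a state $s$, and $T\le n^\alpha$. No bounded-error randomised algorithm distinguishes*

$$
\mathcal E_T(s)\le\varepsilon\log n\qquad\text{from}\qquad\mathcal E_T(s)\ge(1-\varepsilon)\log n
$$

*in time $O(n^{1+\alpha-\delta})$. In particular, no constant-factor approximation runs in this time.*

*Proof.* Apply Proposition 2 with $N_x=0$ and $N_z=\lfloor N/(1+\alpha)\rfloor$. Both $b$ and $b_x(r)$ are then always zero. Join every exit to one new free node. Give that node $2^{N_z}$ leaves, each leading to the trap, and put $h=h_0+2$.

If the target can be met, (a) gives $\mathcal H_h\ge N_z-o(1)$ at the entrance.

Suppose it cannot. Being at a leaf at time $h$ requires being at an exit at time $h_0$, which has probability $o(1)$ by (b). By (c), the final node then lies in a fixed set of size $2^{O(\gamma N)}$ with probability $1-o(1)$. The whole graph has $2^{O(N)}$ nodes, so $\mathcal H_h=O(\gamma N)$.

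Apply Proposition 1 with $K=\Theta(N)$. For a constant $C$ depending only on $\alpha$, the environment has at most

$$
n=\big\lceil2^{(1/(1+\alpha)+C\gamma)N}\big\rceil
$$

states, and $T\le n^\alpha$. Choose $\gamma$ small in terms of $\alpha,\delta,\varepsilon$. The two cases then satisfy the two stated inequalities. Building the environment and running the supposed algorithm takes time $O(2^{(1-\delta')N})$, with $\delta'>0$ independent of $k$. This contradicts (H). □

### 3.3 The limit of warm start

A warm start shares work between states. We now build an environment in which many start states lead to the same verifier but ask it different questions. Each start state can reach its own set of outcomes directly, so it gains most from the verifier when the verifier can supply the missing ones.

**Theorem 4** (All states). *Assume (H), and fix $\alpha,\delta>0$. For sticky environments with at most $n$ states and $T\le n^\alpha$, no bounded-error randomised algorithm computes $\mathcal E_T$ to within 0.01 bits at every state in time $O(n^{2+\alpha-\delta})$.*

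*Proof.* Apply Proposition 2 with $N_x=N_z=\lfloor N/(2+\alpha)\rfloor$, and add three parts. Inner products are taken modulo 2.

**Portals.** For each $r\in\{0,1\}^\rho$, $\xi\in\{0,1\}^m$ and $\beta\in\{0,1,2,3\}$, add a free node $(r,\xi,\beta)$ with $F$ leaves of its own, each leading to the trap. Relative to $x$, this portal is *matching* if $\beta=\langle\xi,b_x(r)\rangle$, *opposite* if $\beta=1-\langle\xi,b_x(r)\rangle$, and *spare* otherwise. With $U=2^{\rho+m}F$, the three kinds have $U$, $U$ and $2U$ leaves.

**Start nodes.** For each $x$, add a coin $v_x$ whose 1-edge leads to the entrance. Its 0-edge leads to a free node with a self-loop and edges to all portals opposite for $x$.

**Lotteries.** Let $\theta=(3/4)^{5m}<4^{-m}$, and let $Q$ be the least multiple of $2^m$ with $Q\theta\ge1/2$. Then $Q=2^{O(m)}$ and $Q\theta\to1/2$. Make each exit $e(r,b)$ the first of a chain of $Q$ *tickets*, nodes of cap $\theta$ linked by their 0-edges. Each $\xi$ labels $Q/2^m$ tickets of the chain.

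The 1-edge of a ticket labelled $\xi$ starts a path to the portal $(r,\xi,\langle\xi,b\rangle)$, arriving exactly $Q+1$ moves after the exit. The last 0-edge of the chain leads to a free node with a self-loop and edges to all spare portals.

Let $n_0$ be the number of nodes other than leaves, and put $F=Nn_0$ and $h=h_0+Q+3$. The size is still $2^{N_z+O(\gamma N)}$, the widths are $O(N)$, and $h\le2^{N_y+O(\gamma N)}$.

Suppose $x$ is good. From $v_x$, the agent enters the verifier with probability $3/4$ and follows (a). Once at an exit, it wins each ticket with overall probability $1/(3Q)$. This needs conditional probabilities of at most $1/(2Q)\le\theta$. Up to total variation $O(N^{-2})$, it thereby spreads mass $1/4$ uniformly over matching leaves. It spreads the losing mass $1/2$ over spare leaves, and the mass $1/4$ that avoided the verifier over opposite leaves. Since $\log U=O(N)$,

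$$
\mathcal H_h(v_x)\ge\log(4U)-o(1).
$$

Suppose $x$ is not good, and let $\sigma$ be the probability of being at a matching leaf at time $h$. This event requires entering the verifier, reaching an exit exactly $h_0$ moves later, and winning a ticket for a matching portal. By (b), exits with $b=b_x(r)$ contribute $o(1)$. At every other exit, exactly half of the tickets lead to matching portals. Therefore

$$
\sigma\le\tfrac34\big(1-(1-\theta)^{Q/2}\big)+o(1)=\tfrac34(1-e^{-1/4})+o(1)<\tfrac16 .
$$

All other nodes together number $3U+n_0\le(3+1/N)U$. The final entropy is thus at most

$$
h_2(\sigma)+\sigma\log U+(1-\sigma)\log(3U)+o(1)=\log(4U)-D_{\rm KL}(\sigma\,\|\,\tfrac14)+o(1),
$$

where the divergence is between Bernoulli laws. It is at least

$$
D_{\rm KL}(\tfrac16\,\|\,\tfrac14)=\tfrac16\log\tfrac23+\tfrac56\log\tfrac{10}9>0.029 .
$$

Apply Proposition 1 with $K=\Theta(N)$. An estimate with error 0.01 at the state of $v_x$ exceeds $\log(4U)+1-0.015$ exactly when $x$ is good. The landscape therefore decides the instance. We may take $n=\lceil2^{(1/(2+\alpha)+C\gamma)N}\rceil$ with $C$ depending only on $\alpha$, and a small $\gamma$ contradicts (H) as before. □

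### 3.4 An unconditional limit for the STARC criterion

STARC ignores shifts and positive scalings of a landscape. Up to exactly these two operations, increasing the horizon can run a recurrent ReLU network.

**Proposition 5** (Landscapes run networks). *Let $G$ be a rational $n\times n$ matrix with zero row sums. Let $\phi_0\in\{0,1\}^n$ and $\phi_{t+1}=\max(0,G\phi_t)$, coordinatewise. For every sufficiently small rational $\eta>0$, there is a three-action environment on $\{1,\dots,n\}\times\{0,1\}$ such that, for some numbers $c_T$,*

$$
\mathcal E_T(i,b)=c_T+h_2(\tfrac14)\,\eta^T\phi_T(i)\qquad\text{for all }T,i,b.
$$

*Proof.* From $(i,b)$, the action *run* picks the next index $j$ with probability $1/n+\eta G_{ij}$, and an independent uniform bit. For $\beta\in\{0,1\}$, the action *show $\beta$* picks the next index uniformly. It independently sets the next bit to $\beta$, with probability 1 if $\phi_0(i)=1$ and with probability $3/4$ otherwise.

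Take $q$ uniform in (1). Both show actions have divergence

$$
V_0(i)=1-h_2(\tfrac14)+h_2(\tfrac14)\phi_0(i)>0
$$

from $q$, and for small $\eta$ the run action has less. A policy thus achieves at most the expectation of $V_0$ at time $T$. Equality holds if its last action is a uniformly random show action, because then $\nu=q$.

It remains to maximise this expectation over the first $T$ actions. Backward induction gives $\mathcal E_T(i,b)=V_T(i)$, where

$$
V_{t+1}(i)=\frac1n\sum_jV_t(j)+\eta\max\big(0,(GV_t)_i\big).
$$

Since $G$ maps constant vectors to zero, the formula follows by induction. □

**Theorem 6** (One fixed environment). *There is a finite environment with three actions and rational transition probabilities for which the following holds. No deterministic multitape Turing machine, given $T\ge2$ in binary, always outputs a landscape within STARC distance 0.99 of $\mathcal E_T$ in $O(T/\log^3T)$ steps. Yet distance 0.01 is achievable in $O(T)$ steps. Outputs are written in fixed-point binary.*

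*Proof.* Appendix A constructs a machine that runs forever and carries a flag in $\{-1,1\}$. Its flag at step $2^j$ cannot be computed from $1^j$ in $O(2^j/j^3)$ steps. The appendix also gives a network as in Proposition 5, with bounded iterates, two indices $+$ and $-$, and a constant $\Delta$. For $T\ge1$,

$$
\chi_T:=\phi_T(+)-\phi_T(-)
$$

is the flag at step $\lfloor(T-1)/\Delta\rfloor$.

To the environment of Proposition 5, add a start state $s^\star$ with no incoming transitions. From it, show 0 leads to $(+,0)$, show 1 leads to $(-,0)$, and run leads to each with probability $1/2$. The empowerment of $s^\star$ never occurs as a reward. So, up to shift and positive scaling, the reward is $\phi_T$ of the next index.

From every state other than $s^\star$, each action gives a next index within $O(\eta)$ of uniform, and the bit affects neither rewards nor transitions. All action values of the uniform policy at these states are therefore within $O(\eta)$ of one constant. Their advantages are $O(\eta)$. At $s^\star$, the advantages of show 0, show 1 and run are $\chi_T/2$, $-\chi_T/2$ and $0$, up to $O(\eta)$. These estimates are uniform in $T$, because the iterates are bounded.

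Let $e$ be the unit vector with a positive entry at $(s^\star,\text{show }0)$, the opposite entry at $(s^\star,\text{show }1)$, and zeros elsewhere. For small enough $\eta$, the standardised $\mathcal E_T$ is within 0.005 of $\chi_Te$. The same argument applies to the landscape $\chi_T(\mathbf 1_{i=+}-\mathbf 1_{i=-})$. Simulating the machine produces that landscape in $O(T)$ steps, which proves the last claim.

Now take any landscape within distance 0.99 of $\mathcal E_T$. Its standardised form is $\chi_Te+v$ with $\|v\|_p<1$. The two nonzero entries of $e$ differ by $2^{1-1/p}$, and by Hölder's inequality the corresponding entries of $v$ differ by less. Hence the advantage of show 0 minus that of show 1 at $s^\star$ has sign $\chi_T$.

This difference is a fixed rational linear form in the landscape, so its sign is computable in time linear in the output length. A machine as in the statement, run at $T=\Delta2^j+1$, would therefore give the flag at step $2^j$ in $O(2^j/j^3)$ steps, a contradiction. □

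## 4 Tightness of the results

We next show that the dependence on $T$ in Theorems 3 and 4 is attained, as is nearly the dependence on $n$ in Theorem 3. The method is the known reduction from concave objectives to repeated planning (Hazan et al., 2019), with a direct analysis.

**Proposition 7** (Upper bounds). *For a state $s$ of a sticky environment with $n$ states and any integers $R,T\ge1$, one can compute in $O(RTn)$ arithmetic operations and logarithms a number $\hat{\mathcal E}$ with*

$$
\hat{\mathcal E}\le\mathcal E_T(s)\le\hat{\mathcal E}+\int_0^1\log\Big(1+\frac n{Ru}\Big)\,du .
$$

*Moreover, if $c\ge1$ and $R\ge n^{1/c}$, then $\mathcal E_T(s)\le c(\hat{\mathcal E}+5)$.*

*Proof.* For a policy with final law $\nu$, write $\lambda=\mathbb E\,H(P(\cdot\mid S_T,A_T))\in[0,1]$. Start with the zero vector $\mu_0$. In round $j=1,\dots,R$, put $f_j=\log\big(R/(1+\mu_{j-1})\big)\ge0$, coordinatewise. Backward induction finds a policy maximising $\langle\nu,f_j\rangle-\lambda$. Call the maximum $v_j$. A forward pass gives that policy's $\nu_j$ and $\lambda_j$, and we set $\mu_j=\mu_{j-1}+\nu_j$.

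Return $\hat{\mathcal E}=H(\mu_R/R)-\frac1R\sum_j\lambda_j$. The uniform mixture of the $R$ policies achieves this value, so $\hat{\mathcal E}\le\mathcal E_T(s)$.

In each coordinate $\mu_j\le1+\mu_{j-1}$, so $\sum_j\nu_j\log(1+\mu_{j-1})\ge\int_0^{\mu_R}\log u\,du$. Summing over states gives

$$
\frac1R\sum_jv_j\le\hat{\mathcal E}+\log e. \tag{3}
$$

Equation (1) with $q=(1+\mu_{j-1})/(n+j-1)$ gives $\mathcal E_T(s)\le v_j+\log\frac{n+j-1}R$. Average over $j$, apply (3), and use $\log e=-\int_0^1\log u\,du$. This proves the first claim.

For the second, take $q=\frac1{2n}+\frac{\mu_{j-1}}{2R}$, whose total mass is at most 1. Where $\mu_{j-1}\ge1$, we have $-\log q\le f_j+2$. Elsewhere, $-\log q\le\log n+1$ and $f_j\ge(\log n)/c-1$. In both cases $-\log q\le cf_j+c+1$. For the final law $\nu$ of an optimal policy,

$$
\mathcal E_T(s)\le H(\nu)\le\langle\nu,-\log q\rangle\le c(v_j+1)+c+1 .
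$$

Averaging and applying (3) completes the proof. □

With $c=1/(2\varepsilon)$, this solves the problem of Theorem 3 for large $n$ in $O(Tn^{1+2\varepsilon})$ operations. With $R=O(n)$, it solves the problem of Theorem 4 in $O(Tn^3)$ operations.

## 5 Discussion

Anonymous (2026) reports about 1.0 warm-started iterations per state in most of the settings tested. Under (H), Theorem 4 says that no method guaranteeing 0.01 bits at every state of every sticky environment improves on that cost by a polynomial factor. This covers any way of reusing work between states, since the algorithm is unrestricted. Further polynomial savings must use more structure than the Markov property and sparse transitions, such as the geometry of a grid.

Stickiness is what separates these bounds from the deterministic algorithms of Section 2.2. The agent can always cause an action to repeat but can never rule a repeat out, so it can invite an audit but cannot avoid one.

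The results have limits. They concern constructed environments and do not conflict with the Minigrid measurements. Theorems 3 and 4 match the cost of an iteration on sparse environments, and leave open whether the larger cost on dense ones is necessary. For all states at 0.01 bits, a gap remains between our lower bound $Tn^2$ and our upper bound $Tn^3$. Theorem 6 relies on differences in empowerment that shrink exponentially with the horizon, which STARC rescales to unit size.

## 6 Conclusion

We have asked how much cheaper process empowerment can become once its cost per iteration is linear in the horizon. Our findings are:

- Under (H), and hence under randomised SETH, a constant-factor approximation at one state of a sticky environment needs time $(Tn)^{1-o(1)}$, for $T$ any fixed power of $n$.
- In the same setting, accuracy 0.01 bits at every state needs time $(Tn^2)^{1-o(1)}$, the cost of one Markovian ABA iteration per state.
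- With no hypothesis, there is one environment where the STARC criterion needs time linear in the horizon, up to logarithmic factors, on deterministic multitape Turing machines.

## AI use statement

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified, and no result depends on experiments.

## A The machine and network of Theorem 6

Both constructions are standard. We give them in the form that the proof needs.

**The machine.** There is a universal machine that simulates $t$ steps of any fixed multitape machine in $O(t\log t)$ steps (Hennie & Stearns, 1966). On input $1^j$, let $i$ be the exponent of 2 in $j$. Run the universal machine for $\lfloor2^j/j\rfloor$ steps on machine $i$ with input $1^j$. Let $\psi(j)$ be the opposite of the sign it outputs, or 1 if it outputs none.

Then $\psi$ is computable in $O(2^j/j)$ steps. If machine $i$ runs in $O(2^j/j^3)$ steps, its simulation takes $O(2^j/j^2)$ steps. The simulation thus finishes for all large $j$ with exponent $i$, so machine $i$ does not compute $\psi$.

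Our machine has binary tapes, initially all zero, and keeps its flag in its control state. On separate tapes it runs a clock that signals at steps $2^j$, by repeatedly copying a unary string at double length. For every sufficiently large $j$, it acts between the signals at $2^{j-1}$ and $2^j$. It computes $\psi(j)$, sets the flag to that value, clears its work tapes and increments $j$. The flag at step $2^j$ is then $\psi(j)$.

**The network.** Split each tape at its head into two finite stacks, where an empty stack reads as 0. Encode a stack $\omega_1\omega_2\cdots$ by $v=\sum_i(2\omega_i+1)4^{-i}\in[0,1)$, and encode the control state by indicator units. With $\mathrm{sat}(u)=\max(0,u)-\max(0,u-1)$, the top bit is $\mathrm{sat}(4v-2)$ and the indicator of a nonempty stack is $\mathrm{sat}(4v)$.

A *case* specifies the control state and all these bits. Its indicator $\iota$ is a conjunction of bits and negated bits, so one ReLU unit computes it. In each case the next control state is fixed, and each new stack code is a rational affine function $f(v)$ of the old one. If $C$ bounds all these functions on $[0,1]$, the new code is

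$$
\sum_{\text{cases}}\max\big(0,\,f(v)-C(1-\iota)\big).
$$

One machine step is therefore a layered ReLU network of some fixed depth $\Delta$, with rational weights and bounded activations. Identify its output layer with its input layer to form a ring of $\Delta$ layers. Replace biases by a unit in each layer that passes on the constant 1.

Start with the initial configuration and its constant in the input layer, and zeros elsewhere. This vector is 0/1-valued. Since there are no biases, only layer $t\bmod\Delta$ is nonzero at time $t$. Let every layer also carry indicators of the two flag values. Add units $+$ and $-$ that sum the respective indicators over all layers. Their difference at time $T\ge1$ is the flag at step $\lfloor(T-1)/\Delta\rfloor$.

Finally, add one unit with initial value zero and no incoming weights. It stays zero, so its outgoing weights can be chosen to make every row sum vanish without changing the iterates. This gives the required $G$ and $\phi_0$.
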